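# A Short Proof of the Big-M Theorem for Pessimistic Interdiction of Active Special Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the pessimistic interdiction problem of Lopes da Silva, Sharkey, and Song, whose objective counts the arcs of a special set $\mathcal A$ used by a maximum flow. Their reformulation rests on the theorem that, for integer capacities and a finite maximum flow value, requiring $1/|\mathcal A|$ units on every counted arc does not change the maximal set of arcs that can be counted. The original proof uses three procedures that build and repair cycles in a changing residual network. We give a self-contained proof that takes one integral maximum flow per active special arc and averages them. Under the same assumptions, this preserves every attainable set of active special arcs, including the nonmaximal ones.

**Keywords:** bilevel optimization • network interdiction • maximum flow • big-M formulations

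## 1. Introduction

We study a game in which a leader deletes arcs from a capacitated network, after which a follower routes a maximum flow from $s$ to $t$. The leader pays one unit for each arc of a special set $\mathcal A$ that is *active*, meaning that it carries positive flow. In the pessimistic version, the follower breaks ties so as to maximize this payment. Lopes da Silva et al. (2025), henceforth LSS, introduced the game to model the disruption of human trafficking networks.

To obtain linear constraints, LSS replace the condition $x_e>0$ by $x_e\ge 1/M$. Their main structural result, Theorem 5, justifies every $M\ge|\mathcal A|$ when capacities are integers. The following example suggests why this is the right constant.

**Example 1.** Take an arc $(s,v)$ and $k$ paths $v\to w_i\to t$, all with unit capacities, and let the arcs $(w_i,t)$ be special. Suppose that nothing is interdicted. Each integral maximum flow activates exactly one special arc. The average of these $k$ flows is again a maximum flow, and it puts $1/k$ units on every special arc.

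The same construction works in general. This paper uses it to make two contributions, both for integer capacities and a finite maximum flow value.

1. We prove the theorem of LSS from first principles, using one rounding lemma and one average. The proof also shows that every attainable set of active special arcs can be reproduced exactly with at least $1/|\mathcal A|$ units on each of its arcs.
2. We recover the accompanying results of LSS on rational capacities, sharpness of the constant, and relaxation of the binary variables. We also give a short proof of their Theorem 6 on special arcs at a terminal.

Section 2 discusses earlier work, and Section 3 defines the formulations and clarifies the statement to be proved. Section 4 contains the proof. Section 5 derives the linear reformulation, and Section 6 concludes.

## 2. Literature Review

We first describe the existing proof and then credit the ideas used in ours.

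### 2.1. Interdiction of Active Special Arcs

In classical maximum flow interdiction, the leader minimizes the flow value (Wood 1993, Smith and Song 2020), so the follower's choice among maximum flows is immaterial. In the model of LSS, that choice determines the objective.

The only earlier proof of their theorem that we know is in their Section 4.2. It starts from an integral maximum flow and activates special arcs in sequence, pushing $1/M$ units around a residual cycle each time (their Algorithms 1 and 3). Because one push could undo another, earlier cycles are stored and spliced into later ones, and the resulting walks are shortened to paths (Lemma 1 and Algorithm 2). Two invariants then show that activated arcs stay active and that stored cycles retain residual capacity (Corollaries 1 and 2).

Our proof treats each special arc independently. Nonnegative flows cannot cancel in an average, so neither the splicing nor the invariants are needed.

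### 2.2. Rounding and Averaging

Both of our ingredients are standard. Rounding a flow along cycles of fractional arcs is a classical way to prove integrality; see Kang and Payor (2015, Section 3) for an exposition. Our Lemma 1 is an instance of that argument, and we prove it in full.

Averaging one witness per coordinate is the usual way to find a point of maximal support in a convex set of nonnegative vectors. It is familiar from proofs of the strict complementarity theorem of Goldman and Tucker (1956). Kroer et al. (2016, Section 4.3) apply it to the vertices of a 0–1 polytope. In related work, Freund et al. (1985) identify by a single linear program the inequalities of a system that can hold strictly. Our contribution is the observation that rounding and averaging already yield the theorem of LSS with its sharp constant.

## 3. Problem Statement

Let $G=(N,A)$ be a finite directed network with source $s$, sink $t$, and a nonempty special set $\mathcal A\subseteq A$. The set $A$ includes a return arc $(t,s)$, which has infinite capacity and cannot be interdicted. Except in Remarks 1 and 2, we assume that every capacity $u_e$ is a positive integer or infinite. We assume throughout that the maximum flow value is finite.

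Let $\Gamma\subseteq\{0,1\}^A$ be the set of interdiction plans available to the leader, and fix $\gamma\in\Gamma$. With the convention $\infty\cdot0=0$, the sets of feasible flows and maximum flows are

$$X(\gamma)=\Big\{x\in\mathbb R^A:\ \sum_j x_{ij}=\sum_j x_{ji}\ \ \forall i\in N,\quad 0\le x_e\le u_e(1-\gamma_e)\ \ \forall e\in A\Big\},$$

$$S(\gamma)=\arg\max\{x_{ts}:x\in X(\gamma)\}.$$

The set $S(\gamma)$ is nonempty and convex. For a flow $x$, let $\sigma(x)\in\{0,1\}^{\mathcal A}$ be the indicator vector of its active special arcs.

### 3.1. The Two Pessimistic Formulations

The leader chooses $\gamma$ to minimize the largest feasible value of $\sum_{e\in\mathcal A}z_e$. In the exact formulation, Problem (6) of LSS, the feasible vectors $z$ form the set

$$F=\{\sigma(x):x\in S(\gamma)\}.$$

In the big-M formulation, Problem (7) of LSS, they form the set $F_M$ of all $z\in\{0,1\}^{\mathcal A}$ for which some $x\in S(\gamma)$ satisfies

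$$x_e\ge z_e/M\qquad\forall e\in\mathcal A.\tag{1}$$

### 3.2. The Sense in Which the Formulations Agree

As printed, Theorem 5 of LSS asserts that the two problems have the same feasible vectors $z$ when $M\ge|\mathcal A|$. This wording needs a small correction. The zero vector always belongs to $F_M$, but it does not belong to $F$ in Example 1.

The opening of their Section 4.2 gives the intended statement: the two problems have the same *maximal* vectors $z$. This is the statement that their construction addresses and their reformulation uses, and we prove it below.

We also prove that the feasible sets are literally equal once the big-M formulation includes the implication

$$z_e=0\ \Longrightarrow\ x_e=0\qquad\forall e\in\mathcal A.\tag{2}$$

Write $F_M^0$ for the set of binary $z$ for which some $x\in S(\gamma)$ satisfies both (1) and (2).

## 4. Theoretical Analysis

We first prove the main theorem and then consider special arcs at the source or the sink.

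### 4.1. Flow Values on Active Special Arcs

The only property of networks that we need is that a maximum flow can be rounded while a chosen arc stays active.

**Lemma 1.** *Let $x\in S(\gamma)$ and $x_e>0$. There is an integral $y\in S(\gamma)$ that satisfies $y_e\ge1$ and vanishes wherever $x$ does.*

**Proof.** Consider the maximum flows that are positive on $e$ and vanish wherever $x$ does; $x$ is one of them. Choose such a flow $y$ with the fewest *fractional* arcs, that is, arcs with noninteger flow. It suffices to show that $y$ has none.

Suppose otherwise. By flow conservation, no node meets exactly one end of a fractional arc. Hence the fractional arcs contain a cycle $C$ when directions are ignored. For either orientation of $C$, raise the flow on its forward arcs and lower it on its backward arcs at the same rate, stopping as soon as some arc of $C$ has integer flow. Both resulting flows lie in $X(\gamma)$, because conservation is preserved and all finite bounds are integers.

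The arc $(t,s)$ is not on $C$, since otherwise one of these two flows would have a larger value than $y$. Thus both are maximum flows. Both have fewer fractional arcs than $y$ and vanish wherever $y$ does, and at least one carries at least $y_e$ on $e$. This contradicts the choice of $y$. $\square$

Define $z^*\in\{0,1\}^{\mathcal A}$ by setting $z^*_e=1$ exactly when some flow in $S(\gamma)$ is positive on $e$.

**Theorem 1.** *Suppose that all finite capacities are integers and the maximum flow value is finite. For every $\gamma\in\Gamma$ and every real $M\ge|\mathcal A|$:*

*(i) $F=F_M^0\subseteq F_M$.*

*(ii) The vector $z^*$ is the componentwise greatest element of $F$, and $F_M=\{z\in\{0,1\}^{\mathcal A}:z\le z^*\}$.*

*In particular, $z^*$ is the unique maximal vector and the unique optimal vector $z$ of both inner problems.*

**Proof.** (i) For binary $z$, Conditions (1) and (2) force $z=\sigma(x)$, so $F_M^0\subseteq F$. Also, $F_M^0\subseteq F_M$ by definition.

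It remains to show that $\sigma(x)\in F_M^0$ for every $x\in S(\gamma)$. Let $B=\{e\in\mathcal A:x_e>0\}$. If $B$ is empty, then $x$ itself satisfies (1) and (2) with $z=0$. Otherwise, for each $e\in B$ let $y^e$ be the flow given by Lemma 1, and set

$$\bar x=\frac1{|B|}\sum_{e\in B}y^e.$$

By convexity, $\bar x\in S(\gamma)$. It vanishes on $\mathcal A\setminus B$ because every $y^e$ does, and

$$\bar x_e\ \ge\ \frac{y^e_e}{|B|}\ \ge\ \frac1{|B|}\ \ge\ \frac1M\qquad\forall e\in B.$$

Thus $\bar x$ satisfies (1) and (2) with $z=\sigma(x)$.

(ii) Choose $x\in S(\gamma)$ with the most active special arcs. If another maximum flow $x'$ used a special arc that $x$ does not, then $(x+x')/2$ would have more. Hence $\sigma(x)=z^*$, so $z^*\in F\subseteq F_M$.

Every $z\in F_M$ satisfies $z\le z^*$, because by (1), $z_e>0$ requires a maximum flow that is positive on $e$. Conversely, lowering entries of $z$ preserves (1), so every binary $z\le z^*$ lies in $F_M$. $\square$

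The next two remarks recover Remarks 2 and 3 of LSS.

**Remark 1.** Suppose that the finite capacities are rational and become integers after multiplication by $\rho>0$. The map $x\mapsto\rho x$ is a bijection onto the maximum flows of the scaled network. It preserves $\sigma(x)$ and replaces $M$ by $M/\rho$ in (1). The conclusions of Theorem 1 therefore hold for $M\ge\rho|\mathcal A|$.

**Remark 2.** No smaller constant works for all networks. Give every arc of Example 1, other than the return arc, capacity $1/\rho$. The all-ones vector belongs to $F$. The $k$ special arcs carry $1/\rho$ units in total, so this vector belongs to $F_M$ only if $k/M\le1/\rho$, that is, $M\ge\rho|\mathcal A|$.

### 4.2. Special Arcs at a Terminal

For a special arc at a terminal, a single surviving path is enough to show that $z^*_e=1$. The proof uses the classical observation that augmenting paths never reduce the flow on such an arc, familiar from the theory of lexicographically optimal flows (Megiddo 1974).

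**Proposition 1.** *Under the assumptions of Theorem 1, let $e\in\mathcal A$ leave $s$ or enter $t$. If $e$ lies on a simple directed $s$–$t$ path of uninterdicted arcs, then $z^*_e=1$.*

**Proof.** Set the return arc aside and send one unit along the given path. With integer or infinite capacities and a finite maximum value, repeated augmentation along simple residual $s$–$t$ paths turns any integral flow into a maximum flow in finitely many steps (Ford and Fulkerson 1962). Such paths never enter $s$ or leave $t$, so none traverses $e$ backward. The resulting maximum flow therefore carries at least one unit on $e$. $\square$

By Theorem 1, $z_e=1$ in every optimal solution of either inner problem. This gives Theorem 6 and Corollary 3 of LSS, where the path and the special arc are understood to survive the interdiction.

## 5. A Linear Reformulation of the Inner Problem

The direct single-level reformulation of LSS dualizes the inner problem, which requires $z$ to be continuous. Their Lemma 3, which permits this, follows at once.

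**Corollary 1.** *Under the assumptions of Theorem 1, let $v(\gamma)$ be the maximum flow value after interdiction. The linear program*

$$\max\Big\{\sum_{e\in\mathcal A}z_e:\ x\in X(\gamma),\ \ x_{ts}=v(\gamma),\ \ x_e\ge z_e/M\ \text{ and }\ 0\le z_e\le1\ \ \forall e\in\mathcal A\Big\}\tag{3}$$

*has an optimal solution, and every optimal solution has $z=z^*$.*

**Proof.** In any feasible solution, $z_e>0$ implies $x_e>0$ and hence $z^*_e=1$. Thus $z\le z^*$. By Theorem 1, some feasible solution has $z=z^*$. $\square$

The exact, big-M, and relaxed inner problems therefore have the same value for every $\gamma\in\Gamma$, so they give the leader the same optimal plans.

**Remark 3.** One maximum flow computation followed by (3), with $M=|\mathcal A|$, yields in polynomial time both $z^*$ and a maximum flow with at least $1/|\mathcal A|$ units on every arc that $z^*$ selects. This recovers the algorithmic conclusion in Remark 1 of LSS.

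## 6. Conclusions and Future Directions

With integer capacities and a finite maximum flow value, any arc used by a maximum flow carries a full unit in some maximum flow. Averaging at most $|\mathcal A|$ such flows leaves at least $1/|\mathcal A|$ units on each chosen arc, which explains the constant in the theorem of LSS.

The proof of Theorem 1 uses only nonnegativity, convexity of the follower's optimal set, and the conclusion of Lemma 1. It therefore applies to any follower problem with these three properties. A natural next step is to look for classes of networks in which, after every interdiction, fewer integral maximum flows cover all usable special arcs. For such classes, averaging would preserve $z^*$ with a smaller value of $M$.
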